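\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\labelenumi}{(\alph{enumi})}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calI{\mathcal{I}}

\title{A Short Proof of the Convergence Rate of the DINA Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference in natural parameters (DINA) measures a heterogeneous treatment effect on scales such as the log odds ratio. Gao and Hastie showed that their two-step DINA estimator has error $O_p(c_n^2+n^{-1/2})$ when its nuisance functions have $L^2$ error $O(c_n)$. We give an elementary proof. The two nuisance errors shift the natural parameter by the same amount in both treatment arms. One Taylor expansion in one real variable, together with one conditional mean identity, then shows that the likelihood is lower on a small sphere than at its centre, the true parameter. The proof has no consistency step, uniform law of large numbers, derivative in a nuisance direction, or perturbation bound for a Hessian. It gives a finer bound, valid at every sample size, and also covers the full likelihood of the Cox model and multi-valued treatments.
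\end{abstract}

\noindent\textit{Keywords}: Heterogeneous treatment effect; Exponential family; Neyman orthogonality; Concavity

\section{Introduction}

For binary, count and survival responses, treatments are usually compared through ratios of odds, means or hazards. \citet{gao2021} handle these together by taking the difference in natural parameters (DINA) as the estimand. They learn two nuisance functions on one half of the data and fit a generalized linear model with an offset on the other half. Their main result (their Proposition~1) is that nuisance errors of order $c_n$ lead to an error of order $c_n^2+n^{-1/2}$ in the treatment effect.

The original proof first checks Neyman orthogonality by differentiating the score along each nuisance function. It then obtains consistency from a first-order expansion and a uniform law of large numbers. Finally it obtains the rate from a second-order expansion, which involves mixed derivatives in the parameter and the two nuisance directions.

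In this paper we prove the result in a single pass, using three observations.
\begin{enumerate}
\item At the true parameter, the fitted and true natural parameters differ by a function of the covariates alone. So we only have to expand the mean function of the family, once, about the true natural parameter.
\item The identity that removes the first-order bias also shows that an error in the centring of the treatment can only \emph{increase} the expected quadratic term of this expansion. The lower bound on the information therefore transfers with no loss, and with no requirement that the nuisance errors be small.
\item The sampling error of the quadratic term is of order $n^{-1/2}$, so it can be added to that of the linear term. All the randomness then sits in one nonnegative variable, and Markov's inequality is enough.
\end{enumerate}

Section~\ref{sec:background} sets up the problem and compares earlier proofs. Section~\ref{sec:exp} states the result for exponential families. Sections~\ref{sec:cox} and~\ref{sec:multi} treat the Cox model and multi-valued treatments, and Section~\ref{sec:discussion} discusses the scope of the argument. The proofs are in Appendix~\ref{app:proofs}; that of the main result is contained in Appendix~\ref{app:exp}.

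\section{Background}\label{sec:background}

\subsection{Problem formulation}

We observe independent copies of $(X,W,Y)$, where $X\in\RR^d$ is a covariate vector, $W\in\{0,1\}$ is the treatment and $Y$ is the response. The propensity score is $e(x)=\PP(W=1\mid X=x)$. Under the usual causal assumptions, the potential outcome model of \citet{gao2021} implies the following two statements about the observed data. We need nothing else from it.

\begin{assumption}[Exponential family]\label{assu:family}
Given $(X,W)$, the response has density $\kappa(y)e^{y\eta-\psi(\eta)}$ in a non-degenerate exponential family, where $\eta=\eta_W(X)$.
\end{assumption}

\begin{assumption}[Linear effect]\label{assu:linear}
For some $\beta\in\RR^d$, $\eta_1(x)-\eta_0(x)=x^\top\beta$.
\end{assumption}

The function $\psi:\RR\to(-\infty,\infty]$ is convex. On the interior $\Theta$ of the set where it is finite, it is smooth, and $\psi'$ and $\psi''>0$ are the mean and the variance of the family \citep{brown1986}. Put
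\[
\varepsilon=Y-\psi'(\eta),\qquad V=\psi''(\eta),\qquad V_w(x)=\psi''(\eta_w(x)).
\]
The nuisance functions of Gao and Hastie are
\begin{equation}\label{eq:nuisance}
a(x)=\frac{e(x)V_1(x)}{e(x)V_1(x)+(1-e(x))V_0(x)},\qquad
\nu(x)=a(x)\eta_1(x)+(1-a(x))\eta_0(x),
\end{equation}
so that $\eta=\nu(X)+(W-a(X))X^\top\beta$. Their estimator uses two folds of $n$ observations each. Fold one supplies estimators $a_n$ and $\nu_n$. With $\PP_n$ denoting the average over fold two, $\beta_n$ maximizes
\begin{equation}\label{eq:likelihood}
\ell_n(b)=\PP_n\big[Y(\nu_n(X)+Z^\top b)-\psi(\nu_n(X)+Z^\top b)\big],
\qquad Z=(W-a_n(X))X.
\end{equation}
If there is no maximizer, $\beta_n$ is defined arbitrarily. The cross-fitted estimator is the average of $\beta_n$ and its counterpart with the folds exchanged.

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Expectations are conditional on fold one, and $\|f\|_2=(\EE\|f\|^2)^{1/2}$. We often omit the argument $X$.

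\subsection{Literature}

The estimator extends the method of \citet{robinson1988} and the R-learner of \citet{nie2021}. Centring a regressor at its variance-weighted conditional mean, as in \eqref{eq:nuisance}, is classical for generalized partially linear models \citep{severini1994}. Conditioning on the training fold and bounding sampling errors by second moments is standard in double machine learning \citep{chernozhukov2018}.

Three general theories give rates of the same form.
\citet{nekipelov2022} treat $\ell_1$-penalized single-index losses. They bound the second nuisance derivative of the gradient, establish curvature of the oracle loss, and control the change in curvature caused by the first stage.
\citet{foster2023} expand the risk in directional derivatives and analyse the second stage through local Rademacher complexities; \citet{ge2026} apply this theory to other estimators of odds and risk ratios.
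Closest to our bound is that of \citet{liu2022} for self-concordant losses. They assume that the estimator is already localized and that the Hessian is stable under changes of the nuisance, and they control the sample Hessian by a matrix Bernstein condition and a covering argument.

Two further ideas that we use are also known. Trapping the maximizer of a concave function inside a sphere is the device of \citet{hjort1993}. Measuring a Taylor remainder against the second derivative follows \citet{bach2010}; \citet{kuchibhotla2018} derives related deterministic bounds from a fixed point theorem. These tools remove the consistency step from the original proof. They leave the orthogonality calculation, the second-order nuisance expansion, and the invertibility of the sample Hessian at the estimated nuisance functions. Our contribution is to remove these three steps as well, through observations (a)--(c).

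\section{DINA for exponential family}\label{sec:exp}

\subsection{Interpretation}

Define the shift
\begin{equation}\label{eq:shift}
\delta(x)=\nu_n(x)-\nu(x)-(a_n(x)-a(x))x^\top\beta .
\end{equation}
The natural parameter fitted at $b=\beta+h$ is exactly
\begin{equation}\label{eq:index}
\nu_n+Z^\top(\beta+h)=\eta+\delta+Z^\top h .
\end{equation}
Thus \eqref{eq:likelihood} is an ordinary regression likelihood whose offset is wrong by $\delta$. Split its predictor as
\[
Z=Z^*+D,\qquad Z^*=(W-a)X,\qquad D=(a-a_n)X,
\]
and let $\calI=\EE[VZ^*Z^{*\top}]$ be the information of the oracle who knows $a$ and $\nu$. Both errors, $\delta$ and $D$, are functions of $X$. The definition of $a$ makes $Z^*$ orthogonal to all such functions under the weight $V$, which gives the following.

\begin{claim}\label{claim:projection}
For any bounded $a_n$ and $\nu_n$, provided $X$ and $\nu$ are bounded and $\EE V<\infty$,
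\[
\EE[V\delta Z]=\EE[V\delta D],\qquad
\EE[VZZ^\top]=\calI+\EE[VDD^\top]\succeq\calI .
\]
\end{claim}

For Gaussian responses with unit variance we have $V=1$, and the normal equations read
\begin{equation}\label{eq:gaussian}
\PP_n[ZZ^\top](\beta_n-\beta)=\PP_n[(\varepsilon-\delta)Z].
\end{equation}
By Claim~\ref{claim:projection}, the mean of the right side is a product of two errors, and the mean of the matrix on the left is at least $\calI$. This is the familiar reason why Robinson's method works. Our proof reduces every exponential family to this computation. For that it is important to expand about $\eta$, and not about the fitted value $\eta+\delta$, so that the weights are exactly $V$.

\subsection{Theoretical properties}

\begin{proposition}\label{prop:main}
Suppose that Assumptions~\ref{assu:family} and~\ref{assu:linear} hold, together with the following conditions.
\begin{enumerate}
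\item $X$, $\beta$, $a$, $\nu$, $a_n$ and $\nu_n$ are uniformly bounded. When $\Theta=\RR$, it follows that $\eta$ and $\eta+\delta$ lie in a fixed compact interval $J\subset\Theta$. When $\Theta\ne\RR$, we take this to be part of the meaning of boundedness.
\item The smallest eigenvalue of $\calI$ is at least $\gamma>0$.
\end{enumerate}
If $\|a_n-a\|_2$ and $\|\nu_n-\nu\|_2$ are $O_p(c_n)$ and $c_n\to0$, then
\begin{equation}\label{eq:rate}
\|\beta_n-\beta\|=O_p\big(c_n^2+n^{-1/2}\big),
\end{equation}
and the same holds for the cross-fitted estimator.

More precisely, let
\[
R_n=\|\delta\|_2\big(\|\delta\|_2+\|a_n-a\|_2\big)+n^{-1/2}.
\]
Under (a) and (b) alone, there are $K,r>0$, depending only on $\psi$, $J$, $\gamma$ and the bounds in (a), with the following property. For every $n$ and $0<t\le r$, with probability at least $1-KR_n/t$ given fold one, $\ell_n$ attains its maximum and every $b$ with $\ell_n(b)\ge\ell_n(\beta)$ satisfies $\|b-\beta\|<t$.
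\end{proposition}

Statement \eqref{eq:rate} is Proposition~1 of \citet{gao2021}, whose $\tilde O$ is the $O_p$ of their proof. They impose the eigenvalue bound on the score derivative throughout a region containing $\beta$. Up to sign, $\calI$ is that derivative at $\beta$, so (b) asks for less. They leave the domain of $\psi$ implicit and use boundedness of the derivatives of the score. The convention in (a) makes the domain explicit, and it adds nothing for Gaussian, Bernoulli or Poisson responses. Appendix~\ref{app:example} shows that the result can fail without it when $\Theta\neq\RR$.

The second part of the proposition gives more.
\begin{enumerate}
\item It proves that a maximizer exists and lies near $\beta$, without first confining it to a bounded set. It applies equally to a root of the score and to a maximizer over any region containing $\beta$.
\item The algorithm of Gao and Hastie takes $\nu_n=a_n\hat\eta_1+(1-a_n)\hat\eta_0$ for preliminary estimators $\hat\eta_w$. Then \eqref{eq:shift} becomes
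\[
\delta=a_n(\hat\eta_1-\eta_1)+(1-a_n)(\hat\eta_0-\eta_0).
\]
Hence the error in the propensity score enters $R_n$ only in a product with the errors of $\hat\eta_0$ and $\hat\eta_1$. If these two are consistent in $L^2$, then $\beta_n$ is consistent whatever propensity estimate is used.
\end{enumerate}

\section{DINA for Cox model}\label{sec:cox}

Now let $Y$ be a survival time and $C$ a censoring time. We observe $Y^c=\min\{Y,C\}$ and $\Delta=\mathbf 1_{\{Y\le C\}}$.

\begin{assumption}[Cox model]\label{assu:cox}
Given $(X,W)$, the times $Y$ and $C$ are independent, and $\PP(Y\ge y\mid X,W)=\exp(-\Lambda(y)e^{\eta})$. Here $\eta=\eta_W(X)$, and $\Lambda(y)=\int_0^y\lambda(s)\,ds$ is known.
\end{assumption}

Following \citet{gao2021}, define $a$ and $\nu$ by \eqref{eq:nuisance} with $V_w(x)=\PP(\Delta=1\mid X=x,W=w)$, and let $\beta_n$ maximize the full likelihood
\[
\ell_n(b)=\PP_n\big[\Delta(\nu_n+Z^\top b)-\Lambda(Y^c)e^{\nu_n+Z^\top b}\big].
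\]
Put $V=\Lambda(Y^c)e^\eta$ and $\varepsilon=\Delta-V$. Then $\calI=\EE[VZ^*Z^{*\top}]$ is again the oracle information. The next statement contains Proposition~2 of their paper.

\begin{proposition}\label{prop:cox}
With these definitions and $\psi=\exp$, Proposition~\ref{prop:main} holds with Assumption~\ref{assu:cox} in place of Assumption~\ref{assu:family}.
\end{proposition}

\section{Multi-valued treatment}\label{sec:multi}

Suppose that the treatment has levels $0,\dots,m$, with propensity scores $e_j(x)$ and effects $\eta_j(x)-\eta_0(x)=x^\top\beta^{(j)}$. \citet{gao2021} take
\[
a^{(j)}=\frac{e_jV_j}{\sum_{k=0}^m e_kV_k},\qquad \nu=\sum_{j=0}^m a^{(j)}\eta_j ,
\]
and state that their rates carry over. Our proofs apply as written. Let $W$ be the vector of indicators of the levels $1,\dots,m$, and stack the corresponding $a^{(j)}$ and $\beta^{(j)}$ into $a$ and $\beta$. Put
\[
Z^*=(W-a)\otimes X,\qquad D=(a-a_n)\otimes X,\qquad Z=Z^*+D,\qquad \delta=\nu_n-\nu+D^\top\beta .
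\]
Then \eqref{eq:index} holds, $\EE[V(W-a)\mid X]=0$, $\|D\|=\|a_n-a\|\,\|X\|$, and $\delta$ and $D$ are functions of $X$. The proofs use nothing else about the treatment.

\section{Discussion}\label{sec:discussion}

The robustness of the DINA estimator comes from one weighted projection, which controls the bias and the curvature at the same time. We close with two remarks on scope.
\begin{enumerate}
\item \textit{Sharpness.} The term $c_n^2$ cannot be improved. Take Gaussian responses with $X=1$, $e=1/2$, $\eta_0=\eta_1=0$, $a_n=1/2+c_n$ and $\nu_n=c_n$. Then \eqref{eq:gaussian} gives $\beta_n-\beta=c_n^2/(1/4+c_n^2)+O_p(n^{-1/2})$.
\item \textit{Partial likelihood.} Gao and Hastie have a separate result for the Cox partial likelihood in the absence of a treatment effect. That criterion is not an average of independent terms, and we do not treat it.
\end{enumerate}

\appendix

\section{Proofs}\label{app:proofs}

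\subsection{Exponential family}\label{app:exp}

\begin{proof}[Proof of Claim~\ref{claim:projection}]
Definition \eqref{eq:nuisance} says that $a\,\EE[V\mid X]=\EE[VW\mid X]$, and so $\EE[VZ^*\mid X]=0$. Substitute $Z=Z^*+D$ in both expectations. Since $\delta$ and $D$ are functions of $X$, the terms $\EE[V\delta Z^*]$ and $\EE[VZ^*D^\top]$ vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Condition on fold one. We have $\EE[\varepsilon\mid X,W]=0$, $0\le V\le\max_J\psi''$ and $\EE\varepsilon^2=\EE V$. Hence, by (a), there is a constant $M\ge1$ such that
\begin{equation}\label{eq:bounds}
\|X\|,\ \|Z\|,\ |\delta|,\ \EE[V\mid X],\ \|V\|_2,\ \|\varepsilon\|_2\ \le M .
\end{equation}
Take $L$ and $\rho$ from Lemma~\ref{lemm:scalar} below, and put $r=\rho/M$.

Let $\|h\|=t\le r$. By \eqref{eq:index} and Lemma~\ref{lemm:scalar} with $z=Z^\top h$,
\begin{equation}\label{eq:majorant}
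\ell_n(\beta+h)-\ell_n(\beta)\le h^\top\PP_n[(\varepsilon-V\delta)Z]-\tfrac14h^\top\PP_n[VZZ^\top]h+LMt\,\PP_n[V\delta^2].
\end{equation}
Claim~\ref{claim:projection} and (b) give $h^\top\EE[VZZ^\top]h\ge\gamma t^2$. Therefore
\begin{equation}\label{eq:sphere}
\ell_n(\beta+h)-\ell_n(\beta)\le t\,(T-\gamma t/4),
\end{equation}
where
\[
T=\big\|\PP_n[(\varepsilon-V\delta)Z]\big\|+\tfrac r4\big\|(\PP_n-\EE)[VZZ^\top]\big\|+LM\,\PP_n[V\delta^2]
\]
does not depend on $h$.

By Claim~\ref{claim:projection} and the Cauchy--Schwarz inequality,
\[
\big\|\EE[(\varepsilon-V\delta)Z]\big\|=\big\|\EE[V\delta D]\big\|\le M^2\|\delta\|_2\|a_n-a\|_2 .
\]
For any square-integrable vector or matrix $f$, the formula for the variance of an average gives $\EE\|(\PP_n-\EE)f\|\le n^{-1/2}\|f\|_2$. With \eqref{eq:bounds}, we obtain
\[
\EE T\le M^2\|\delta\|_2\|a_n-a\|_2+(2+r/4)M^3n^{-1/2}+LM^2\|\delta\|_2^2\le\gamma KR_n/4
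\]
for a constant $K$. By Markov's inequality, $T<\gamma t/4$ with probability at least $1-KR_n/t$.

On this event, \eqref{eq:sphere} gives $\ell_n(b)<\ell_n(\beta)$ on the sphere $\|b-\beta\|=t$. By concavity the same holds outside the sphere. Since $\ell_n$ is continuous on the closed ball, it attains its maximum, and the second part of the proposition follows.

Finally, let $q_n=c_n^2+n^{-1/2}$. By \eqref{eq:shift}, $R_n=O_p(q_n)$. For fixed $B>0$ and large $n$ we may take $t=B^2q_n$, which gives
\[
\PP\big(\|\beta_n-\beta\|\ge B^2q_n\big)\le\PP(R_n>Bq_n)+K/B .
\]
This proves \eqref{eq:rate}. The triangle inequality extends it to the cross-fitted estimator.
\end{proof}

\begin{lemma}\label{lemm:scalar}
Let $J\subset\Theta$ be a compact interval. There are $L\ge0$ and $\rho>0$ such that, for all real $\eta,\delta,z$ with $\eta,\eta+\delta\in J$ and $|z|\le\rho$,
\[
\psi(\eta+\delta+z)-\psi(\eta+\delta)\ge\psi'(\eta)z+\psi''(\eta)\big(\delta z+\tfrac14z^2-L\delta^2|z|\big).
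\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemm:scalar}]
Take a compact interval $J'\subset\Theta$ with $J$ in its interior, and let $L=\max_{J'}|\psi'''|/\min_J\psi''$. Choose $\rho$ so that $J+[-\rho,\rho]\subset J'$ and $L\rho\le1/4$. For $u$ between $0$ and $z$, Taylor's theorem gives
\[
\big|\psi'(\eta+\delta+u)-\psi'(\eta)-\psi''(\eta)(\delta+u)\big|\le\tfrac12L\psi''(\eta)(\delta+u)^2\le L\psi''(\eta)(\delta^2+z^2).
\]
Integrate from $0$ to $z$, and use $\tfrac12z^2-L|z|^3\ge\tfrac14z^2$.
\end{proof}

\subsection{Cox model}

\begin{proof}[Proof of Proposition~\ref{prop:cox}]
Given $(X,W)$, the density of $Y$ is $f(y)=\lambda(y)e^\eta\,\PP(Y\ge y\mid X,W)$. Write $V=\int_0^\infty\lambda(y)e^\eta\mathbf 1_{\{Y\ge y\}}\mathbf 1_{\{C\ge y\}}\,dy$. Conditional independence then gives
\[
\EE[V\mid X,W]=\int_0^\infty f(y)\,\PP(C\ge y\mid X,W)\,dy=\EE[\Delta\mid X,W]=V_W(X).
\]
Hence $\EE[\varepsilon\mid X,W]=0$, $\EE[V\mid X]\le1$ and $a\,\EE[V\mid X]=\EE[VW\mid X]$, so Claim~\ref{claim:projection} holds. By the probability integral transform, $\Lambda(Y)e^\eta$ is standard exponential. Since $0\le V\le\Lambda(Y)e^\eta$, we have $\EE V^2\le2$, and \eqref{eq:bounds} holds.

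By \eqref{eq:index}, with $z=Z^\top h$,
\[
\ell_n(\beta+h)-\ell_n(\beta)=\PP_n\big[\Delta z-\Lambda(Y^c)(e^{\eta+\delta+z}-e^{\eta+\delta})\big].
\]
Lemma~\ref{lemm:scalar} for $\psi=\exp$, multiplied by $\Lambda(Y^c)\ge0$, gives \eqref{eq:majorant}. Since $\ell_n$ is concave and continuous, the rest of the proof of Proposition~\ref{prop:main} applies unchanged.
\end{proof}

\section{Additional example}\label{app:example}

We show why boundedness has to be read relative to $\Theta$. Take exponential responses, so that $\psi(\eta)=-\log(-\eta)$ and $\Theta=(-\infty,0)$. Let $X$ be uniform on $[1,2]$, and let $e=1/2$, $\eta_0=-3$ and $\beta=1$. Then $9/13\le a\le9/10$ and $\calI>0$.

Take $a_n=a$. Take $\nu_n=\nu$ except on $A_n=[1,1+n^{-1/2}]$, where $\nu_n=-1/n$. All these functions are uniformly bounded, and $\|\nu_n-\nu\|_2\le3n^{-1/4}$. With probability tending to one, fold two contains a treated unit and a control unit with covariates in $A_n$. For $\ell_n(b)$ to be finite, the fitted natural parameters of both units must be negative, which forces $|b|<10/n$. Thus $\beta_n\to0$ in probability, although $\beta=1$.

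\end{document}
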